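\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,mathtools,amssymb,bm,hyperref}
\newcommand{\bb}{\bm\beta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\ty}{\tilde y}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{When Regularization Can Replace the Loss\\ in High-dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier is usually specified by a loss and a regularizer. Salehi, Abbasi and Hassibi~\cite{SAH} determined how regularized logistic regression (RLR) responds to its regularizer when the number of observations per parameter tends to a constant $\delta$. We ask whether changes of the regularizer can imitate a change of the loss. For example, is the support vector machine close to a linear combination of finitely many RLR estimates, with regularizers and weights fixed before the data are seen? For Gaussian features the answer has a sharp threshold $\delta_\star$, given by a one-dimensional maximization. Below it, the ridge-regularized estimate of \emph{every} calibrated convex margin loss of at most quadratic growth is approximated arbitrarily well by linear combinations of randomly centered $\ell_2^2$-RLR estimates. At and above it, this holds exactly for the losses whose odd part is linear. The other losses are then out of reach even with general separable convex regularizers and nonlinear entrywise combinations. The threshold is strictly larger than the one for the existence of the maximum likelihood estimate, and is about $2.085$ for weak signals. We also show that, for every $\delta$, such linear combinations reproduce the posterior mean under a Gaussian prior. The proof uses analytic continuation and the fact that the Gaussian average of the logistic density satisfies no algebraic differential equation.
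\end{abstract}

\section{Introduction}
Logistic regression, the support vector machine (SVM), probit regression and least-squares classification all minimize an average loss plus a regularizer. The two terms have different jobs. The loss decides how much each observation counts, and the regularizer expresses what is known about the parameter. When the numbers of observations and parameters are comparable, both choices affect the estimate at leading order.

It is also common to fit one model with several regularizers and combine the results. This raises the question of how far regularization alone can go. Keep the logistic loss, let the regularizer vary, and take the linear span of the resulting estimates. Which other estimates does this span contain?

RLR sees the labels only through the statistic $\mathbf X^T\mathbf y$, whereas the SVM uses them one at a time. We show that this is the only obstruction, and that it disappears below an explicit sample size.

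\subsection{Prior work}
Sur and Cand\`es~\cite{SC,CS} found the limiting behavior of the logistic maximum likelihood estimate and the threshold for its existence. Salehi, Abbasi and Hassibi~\cite{SAH} described RLR with a separable convex regularizer through six scalar equations. Later work optimized over estimators. Tailored losses and regularizers can attain the Bayes error~\cite{AG,AKLZ,TPT}. For a noiseless classification model, Aubin et al.~\cite{AKLZ} observed numerically that tuned $\ell_2^2$-RLR comes very close to that error without attaining it. Limits on what one convex penalty can achieve in linear regression are given in~\cite{CM,TYR}.

The closest work on combinations is that of Mai and Liao~\cite{ML}, who find the best linear combination of a given list of classifiers in a Gaussian mixture model. Exact risks are also known for random-feature ensembles~\cite{LGRSK} and for bagged regularized M-estimators~\cite{KPDTB}. Randomly centered ridge penalties are used for approximate Bayesian inference~\cite{PLB}. These papers evaluate particular ensembles. We know of no earlier result that determines which losses lie in the span of the estimates of one fixed loss.

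Two ingredients of our answer are known from other settings. Losses with a linear odd part were singled out by Patrini et al.~\cite{PNNC}, because they depend on the labels only through $\mathbf X^T\mathbf y$. The number $2.085$ is the largest load at which message passing decodes binary symbols from noiseless Gaussian measurements~\cite{Tanaka,JGMS}.

\subsection{Summary of contributions}
For every sampling ratio and every positive signal strength, we determine which ridge-regularized margin classifiers can be reproduced by linear combinations of RLR estimates (Theorem~\ref{thm:main}). The positive statements use only quadratic regularizers and approximate the estimated vector itself. The negative statement allows all nonnegative separable convex regularizers. We then show that the posterior mean under a Gaussian prior is always reproducible (Theorem~\ref{thm:bayes}). Thus the Bayes error, attained in~\cite{AG,AKLZ,TPT} by redesigning the loss, can be approached with the logistic loss alone.

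For the analysis we place the limits of all estimates in one Hilbert space, using the Gaussian conditioning technique of~\cite{Bolt,BM,Yang}. The negative statement adapts the lower-bound method for first-order algorithms of~\cite{CMW,MW}. The main new step is the proof of the positive statements. A transcendence argument shows that strongly regularized logistic fits span all small perturbations of the linear loss by even polynomials. Analytic continuation then carries this conclusion to other losses.

\section{Preliminaries}
\subsection{Notations}
Bold letters denote vectors and matrices, and $Z$ is a standard normal variable independent of all others. We write $\rho(t)=\log(1+e^t)$, so that $\rho'$ is the logistic function. For a label $y\in\{0,1\}$ we put $\ty=y-\frac12$. For convex $f$, $\Prox_f(t)$ is the minimizer of $f(s)+\frac12(s-t)^2$. Gaussian smoothing is denoted by $P_\sigma f(t)=\E f(t+\sigma Z)$. An event holds with high probability if its probability tends to one.

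\subsection{Mathematical Setup}
We use the model of~\cite{SAH}. The rows $\mathbf x_1,\dots,\mathbf x_n$ of $\mathbf X$ are independent $\mathcal N(\mathbf 0,\frac1p\mathbf I_p)$ vectors, and $n/p\to\delta\in(0,\infty)$. The entries of $\bb^*$ are drawn independently from a law $\Pi$ with second moment $\kappa^2\in(0,\infty)$. Given these, the labels are independent, with $\mathbb P(y_i=1)=\rho'(\mathbf x_i^T\bb^*)$.

Let $\bm\xi^{(1)},\bm\xi^{(2)},\dots$ be independent $\mathcal N(\mathbf 0,\mathbf I_p)$ vectors, independent of the data and of $\bb^*$. An \emph{RLR estimate} is
\begin{equation}\label{eq:rlr}
\hat\bb=\arg\min_{\bb\in\R^p}\ \frac1n\sum_{i=1}^n\big[\rho(\mathbf x_i^T\bb)-y_i\mathbf x_i^T\bb\big]+\frac\lambda p\sum_{j=1}^p\tilde f\big(\beta_j-b\,\xi^{(m)}_j\big).
\end{equation}
Here $\tilde f:\R\to[0,\infty)$ is convex, $\lambda>0$, $b\ge0$ and $m\ge1$, and none of these depends on $p$. The case $b=0$ is the estimate of~\cite{SAH}, and $b>0$ moves the center of the regularizer. When $\tilde f(t)=t^2/2$ we speak of \emph{$\ell_2^2$-RLR}.

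A \emph{loss} is a convex function $\phi:\R\to\R$ with $|\phi(t)|\le C(1+t^2)$ that is differentiable at $0$ and has $\phi'(0)<0$. The condition at $0$ is the usual calibration condition~\cite{BJM}. We write $\phi_y(t)=\phi(2\ty t)$, and for a fixed $\lambda>0$ we set
\begin{equation}\label{eq:target}
\hat\bb_\phi=\arg\min_{\bb\in\R^p}\ \frac1n\sum_{i=1}^n\phi_{y_i}(\mathbf x_i^T\bb)+\frac{\lambda}{2p}\|\bb\|^2 .
\end{equation}
Following~\cite{PNNC}, $\phi$ is \emph{linear-odd} if $\phi(t)-\phi(-t)$ is linear in $t$. The logistic loss $\phi(t)=\rho(-t)$ is an example.

\begin{defn}
An estimate $\hat{\bm\theta}$ is \emph{reproducible} if for every $\epsilon>0$ there are finitely many $\ell_2^2$-RLR estimates $\hat\bb^{(1)},\dots,\hat\bb^{(k)}$ and real numbers $a_1,\dots,a_k$ such that
\[
\frac1p\Big\|\hat{\bm\theta}-\sum_{l=1}^ka_l\hat\bb^{(l)}\Big\|^2\le\epsilon\quad\text{with high probability.}
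\]
The number $k$, the weights and the tuning parameters may not depend on $p$ or on the data.
\end{defn}

\section{Main Results}
Section~\ref{sec:thr} defines the threshold, and Section~\ref{sec:thm} states the main theorem. In Section~\ref{sec:mle} we compare the threshold with the one for maximum likelihood.

\subsection{A scalar formula for the threshold}\label{sec:thr}
Let $z\sim\mathcal N(0,\kappa^2)$ and $\mathbb P(y=1\mid z)=\rho'(z)$. For $\sigma>0$ put $\nu=z+\sigma Z+\sigma^2\ty$. If $\mathsf n_s$ denotes the $\mathcal N(0,s^2)$ density, then $(z,\nu,y)$ has joint density
\begin{equation}\label{eq:density}
\frac{\mathsf n_\kappa(z)\,\mathsf n_\sigma(\nu-z)}{2\cosh(z/2)}\;e^{\ty\nu-\sigma^2/8}.
\end{equation}
Hence $y$ and $z$ are independent given $\nu$, and $\mathbb P(y=1\mid z,\nu)=\rho'(\nu)$. The least mean-squared error in estimating $y$ from $(z,\nu)$ is therefore
\begin{equation}\label{eq:mmse}
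\mmse(\sigma)=\E\rho''(\nu)=\frac{e^{-\sigma^2/8}}4\,\E\Big[\sech\frac z2\,\sech\frac{z+\sigma Z}2\Big].
\end{equation}
Observing $(z,\nu)$ is the same as observing $(z,\sigma y+Z)$, so this function is nonincreasing. We define
\begin{equation}\label{eq:threshold}
A(\sigma)=\sigma^2\mmse(\sigma),\qquad \delta_\star(\kappa)=\frac1{\max_{\sigma>0}A(\sigma)} .
\end{equation}
The maximum exists because $A$ is continuous and vanishes at $0$ and at infinity.

\begin{rem}[Size of the threshold]
As $\kappa\to0$, $\delta_\star$ tends to the constant $2.085\ldots$ of~\cite{Tanaka,JGMS}. Bounding the second $\sech$ in~\eqref{eq:mmse} by one gives $\delta_\star(\kappa)\ge e\kappa/\sqrt{8\pi}$.
\end{rem}

\subsection{Losses that regularization can reproduce}\label{sec:thm}
Informally, below $\delta_\star$ the span of the logistic estimates contains the estimate of every loss. From $\delta_\star$ on, it contains only those of the losses that use the labels through $\mathbf X^T\mathbf y$.

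\begin{theorem}\label{thm:main}
Let $\phi$ be a loss, let $\lambda>0$, and let $\hat\bb_\phi$ be given by~\eqref{eq:target}.
\begin{enumerate}
\item[(a)] If $\phi$ is linear-odd, then $\hat\bb_\phi$ is reproducible for every $\delta$.
\item[(b)] If $\delta<\delta_\star(\kappa)$, then $\hat\bb_\phi$ is reproducible for every $\phi$.
\item[(c)] If $\delta\ge\delta_\star(\kappa)$ and $\phi$ is not linear-odd, then $\hat\bb_\phi$ is not reproducible. Moreover, there is $\epsilon_0>0$ such that for every $k$, all RLR estimates $\hat\bb^{(1)},\dots,\hat\bb^{(k)}$ of the form~\eqref{eq:rlr}, and every Lipschitz $F:\R^{k+1}\to\R$,
\[
\frac1p\sum_{j=1}^p\Big(\hat\beta_{\phi,j}-F\big(\beta_j^*,\hat\beta^{(1)}_j,\dots,\hat\beta^{(k)}_j\big)\Big)^2\ge\epsilon_0\quad\text{with high probability.}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In outline, we take a vector orthogonal to the limits of all $\ell_2^2$-RLR estimates, and view its inner product with other estimates as an analytic function of the loss. This function vanishes near the linear loss, which gives (a). When $\delta<\delta_\star$, it can be continued to fixed points in which the labels are nearly determined by the fitted values. Any loss can be imitated there, which gives (b). For (c), we show that every label remains uncertain given the fitted values at that observation.

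\begin{rem}[Meaning of the threshold]
The recursion $\sigma_{k+1}^2=1/(\delta\mmse(\sigma_k))$, which appears in Appendix~\ref{sec:converse}, describes an iterative decoder that recovers $\mathbf y$ from $\mathbf X^T\mathbf y$ with the help of $\bb^*$. Started at zero, it diverges exactly when $\delta<\delta_\star$. The fits in Theorem~\ref{thm:main}(b) reach the same threshold although they do not know $\bb^*$, are computed in parallel, and are combined linearly.
\end{rem}

\begin{rem}[Scope]
The limit $p\to\infty$ is taken before $\epsilon\to0$. The weights may be negative, and the proof gives no bound on their number or size. The theorem describes a span and does not supply a practical algorithm.
\end{rem}

\subsection{Comparison with the maximum likelihood threshold}\label{sec:mle}
Cand\`es and Sur~\cite{CS} proved that, with high probability, the maximum likelihood estimate exists for $\delta>\delta_{\rm ML}$ and does not exist for $\delta<\delta_{\rm ML}$, where
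\[
1/\delta_{\rm ML}(\kappa)=\min_{t\in\R}\E\big[(Z-2t\ty z)_+^2\big]\le\tfrac12 .
\]
Below $\delta_{\rm ML}$ the data are separable, so one weakly regularized fit reveals the labels. One might expect part (b) to stop there. It does not.

\begin{cor}\label{cor:mle}
For every $\kappa>0$ we have $\delta_\star(\kappa)>\delta_{\rm ML}(\kappa)$. Hence there is an interval of $\delta$ on which the maximum likelihood estimate exists and the estimate of every loss is reproducible.
\end{cor}
\begin{proof}
Let $t$ attain the minimum above. Estimate $\ty$ by clipping $\ty+(Z+tz)/\sigma$, a function of $(z,\nu)$, to $[-\frac12,\frac12]$. The absolute error is $\min\{1,(-2\ty Z-2t\ty z)_+/\sigma\}$. Since $-2\ty Z$ is standard normal and independent of $(y,z)$,
\[
A(\sigma)\le\E\min\{\sigma^2,(Z-2t\ty z)_+^2\}<1/\delta_{\rm ML}.
\]
Apply this at the maximizer in~\eqref{eq:threshold}.
\end{proof}

\section{RLR and the Support Vector Machine}
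For the hinge loss $\phi(t)=(1-t)_+$, the function $\phi(t)-\phi(-t)$ has slope $-2$ on $(-1,1)$ and slope $-1$ outside. The squared hinge loss and the probit loss are not linear-odd either, because their odd parts grow quadratically. Theorem~\ref{thm:main} gives the following.

\begin{cor}
For every $\lambda>0$, the soft-margin SVM is reproducible if and only if $\delta<\delta_\star(\kappa)$. The same holds for the squared-hinge SVM and for ridge-regularized probit regression.
\end{cor}

The threshold depends neither on $\lambda$ nor on which of these losses is used. In contrast, the losses $(1-t)^2$, $\sqrt{1+t^2}-t$ and $\max\{-t,(1-t)/2,0\}$ are linear-odd, so their estimates are reproducible for every $\delta$.

\section{RLR and the Posterior Mean}
Under a Gaussian prior, $\ell_2^2$-RLR with $b=0$ and the matching $\lambda$ computes the posterior mode. The estimate with the least mean-squared error is the posterior mean. It can be assembled from finitely many modes, each computed under a different Gaussian prior.

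\begin{theorem}\label{thm:bayes}
Let $\Pi=\mathcal N(0,\kappa^2)$. For all $\delta,\kappa>0$, the posterior mean $\E[\bb^*\mid\mathbf X,\mathbf y]$ is reproducible.
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. It uses the known idea of representing the posterior mean by a tailored loss~\cite{AG,AKLZ,TPT}. The additional observation is that, by the conditional independence in~\eqref{eq:density}, this loss is linear-odd.

\section{Conclusion and Future Directions}
We determined when changes of the regularizer can reproduce a change of the loss in high-dimensional logistic regression. Linear-odd losses can always be reproduced, and the other losses can be reproduced exactly when $\delta<\delta_\star(\kappa)$.

Our proof uses the random centers in an essential way, and we do not know what is spanned by the estimates with $b=0$. It would also be useful to bound the number of fits in terms of $\epsilon$ and $\delta_\star-\delta$. Finally, one can ask which other losses have as large a span as the logistic loss.

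\appendix
\section*{Appendix}
\section{State Evolution in Operator Form}\label{app:se}
The result of this section is a version of the state evolution theorems of~\cite{Bolt,BM,Yang}. We include a proof in the form that we need.

Let $\cH$ be the $L^2$ space generated by $\beta\sim\Pi$ and standard normals $\xi_1,\xi_2,\dots,g_1,g_2,\dots$, all independent. Let $\cK$ be the $L^2$ space generated by the pair $(z,y)$ and further independent standard normals $h_1,h_2,\dots$. Both spaces are separable. Fix a linear isometry $G:\cK\to\cH$ that sends an orthonormal basis to $(g_i)$. Fix a linear isometry $H:\cH\to\cK$ that sends $\beta$ to $z$ and an orthonormal basis of $\beta^\perp$ to $(h_i)$. Put
\[
T=H+\delta^{-1/2}G^*:\ \cH\to\cK .
\]
Orthogonal jointly Gaussian variables are independent. This gives two facts about a closed subspace $E$.
\begin{enumerate}
\item[(F1)] If $E\subset\cK$ and $w$ is a function of $\beta$, $(\xi_m)$ and $GE$, then $G^*w\in E$.
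\item[(F2)] If $\beta\in E\subset\cH$ and $v$ is a function of $y$ and $HE$, then $H^*v\in E$.
\end{enumerate}

In the appendix, inner products on $\R^p$ and $\R^n$ are divided by the dimension. The adjoint of $\mathbf X$ is then $\mathbf X^*=\frac pn\mathbf X^T$, and $\|\mathbf X\|$ is bounded with high probability. A \emph{program} starts from $\bb^*$, finitely many $\bm\xi^{(m)}$, $\mathbf X\bb^*$ and $\mathbf y$, and performs finitely many steps. Each step multiplies an earlier vector by $\mathbf X$ or $\mathbf X^*$, or applies a function entrywise to earlier vectors. The function must be Lipschitz for each fixed value of the label.

\begin{theorem}\label{thm:se}
Run the same program on $\beta,\xi_m,z,y$, with $T,T^*$ in place of $\mathbf X,\mathbf X^*$. The joint empirical law of the entries of the vectors in $\R^p$ converges in probability, in the Wasserstein-2 distance, to the joint law of the corresponding elements of $\cH$. The same holds for $\R^n$ and $\cK$.
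\end{theorem}
\begin{proof}
We use induction on the steps. The start is the law of large numbers, and entrywise steps preserve the convergence. We may assume that the limits of the vectors multiplied by $\mathbf X$, of which $\bb^*$ is the first, are linearly independent. Otherwise we replace a product by the corresponding combination of earlier products, which changes all later vectors by $o_P(1)$. We assume the same for $\mathbf X^*$.

Consider a new product $\mathbf X\mathbf w$. Let $\mathbf P$ and $\mathbf Q$ project onto the spans of the vectors already multiplied by $\mathbf X$ and by $\mathbf X^*$. The labels depend on $\mathbf X$ only through $\mathbf X\bb^*$. So, given the past, $\mathbf Q^\perp\mathbf X\mathbf P^\perp$ has the law it would have for an independent copy of $\mathbf X$. Thus
\[
\mathbf X\mathbf w=\mathbf X\mathbf P\mathbf w+\mathbf Q\mathbf X\mathbf P^\perp\mathbf w+\|\mathbf P^\perp\mathbf w\|\,\mathbf Q^\perp\bm\zeta ,
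\]
where $\bm\zeta$ is standard normal and independent of the past, and $\mathbf Q\bm\zeta=o_P(1)$. The first two terms are combinations of earlier vectors, with coefficients that are continuous functions of earlier inner products.

Let $P,Q$ be the corresponding projections in $\cH,\cK$. Inductively, the earlier elements of $\cH$ are functions of $\beta$, $(\xi_m)$ and $G(\operatorname{ran}Q)$, and those of $\cK$ are functions of $y$ and $H(\operatorname{ran}P)$. So $HP^\perp w$ is a centered Gaussian independent of the earlier elements of $\cK$, and $G^*P^\perp w\in\operatorname{ran}Q$ by (F1). Therefore
\[
Tw=TPw+QTP^\perp w+HP^\perp w .
\]
This matches the previous display and preserves the inductive description. Products with $\mathbf X^*$ are treated in the same way, using (F2).
\end{proof}

\begin{cor}\label{cor:limit}
Consider finitely many estimates of the form~\eqref{eq:rlr}, each with a strongly convex $\tilde f$ and with any loss $\phi$ in place of the logistic loss. Jointly with $\bb^*$, they converge in the sense of Theorem~\ref{thm:se} to the unique minimizers over $w\in\cH$ of
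\begin{equation}\label{eq:limitproblem}
\E\,\phi_y(Tw)+\lambda\,\E\,\tilde f(w-b\xi_m).
\end{equation}
\end{cor}
\begin{proof}
Suppose $\phi'$ is Lipschitz. Finitely many steps of the proximal gradient method form a program. With a small fixed step size, the method contracts at a dimension-free rate in both $\R^p$ and $\cH$, and the claim follows. A general loss differs from its Moreau envelope with parameter $\epsilon$ by at most $C\epsilon(1+t^2)$. By strong convexity, passing to the envelope moves the minimizers by $O(\sqrt\epsilon)$ in both spaces.
\end{proof}

Let $w_\phi$ denote the limit of $\hat\bb_\phi$, and let $\cS\subset\cH$ be the closed linear span of the limits of all $\ell_2^2$-RLR estimates. By Corollary~\ref{cor:limit}, $\hat\bb_\phi$ is reproducible if and only if $w_\phi\in\cS$. Note that $\cS$ is also weakly closed.

\section{Useful Mathematical Tools}
The first lemma solves a fixed-point equation in the complexification of $\beta^\perp$. For $e$ in that space, let ${:}(He)^d{:}$ denote the Wick power~\cite{Janson}. It is a bounded linear function of $e^{\otimes d}$ and is independent of $(y,z)$. Wick powers of different degrees are orthogonal, and $\langle{:}(He)^d{:},{:}(He')^d{:}\rangle=d!\langle e,e'\rangle^d$. For a real unit vector $e$, the Wick power is the $d$th monic Hermite polynomial evaluated at $He$.

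\begin{lem}\label{lem:wick}
Let $\sigma>0$, and let $u_0,u_1,\dots$ be complex functions of $(y,z)$ with $N^2:=\sum_d\sigma^{2d}\E|u_d|^2/d!<\infty$. For $e\perp\beta$ with $\|e\|\le\sigma$, put
\[
U(e)=\sum_{d\ge0}\frac{u_d}{d!}\,{:}(He)^d{:}\ .
\]
Then $\|U(e)\|\le N$, the map $U$ is weakly continuous, and
\begin{equation}\label{eq:kernel}
\langle U(e),U(e')\rangle=\sum_{d\ge0}\frac{\E|u_d|^2}{d!}\langle e,e'\rangle^d .
\end{equation}
If $\sqrt\delta N<\sigma$, the equation $e=\sqrt\delta\,GU(e)$ has exactly one solution with $\|e\|\le\sigma$. It is real if the $u_d$ are real. If the $u_d$ depend holomorphically on a parameter and $\sqrt\delta N<\sigma$ throughout, the solution is holomorphic in that parameter.
\end{lem}
\begin{proof}
The terms of the series lie in fixed, mutually orthogonal subspaces. This gives~\eqref{eq:kernel} and the bound. If $e_k\to e$ weakly, then $e_k^{\otimes d}\to e^{\otimes d}$ weakly. So each term converges weakly, and so does the bounded sum.

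The Earle--Hamilton theorem~\cite{EH} states that a holomorphic map from an open ball of a complex Banach space into a smaller concentric ball has a unique fixed point, which attracts every orbit. It applies to $\sqrt\delta\,GU$, whose values are orthogonal to $\beta$. The iterates started at $0$ are bounded, are holomorphic in the parameter, and are real when the $u_d$ are. Their limit inherits these properties, by Vitali's theorem.
\end{proof}

The second lemma is the property of the logistic loss on which the positive results depend. The function in it is a form of Mordell's integral. The proof combines two classical devices: a relation of least degree, as in H\"older's theorem on the gamma function, and the jump between two analytic continuations.

\begin{lem}\label{lem:trans}
Let $\mu(t)=\E\rho''(\sqrt tZ)$. There is no nonzero polynomial $Q$ such that $Q(\mu,\mu',\dots,\mu^{(d)})$ vanishes on an open subinterval of $(0,\infty)$.
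\end{lem}
\begin{proof}
Integration by parts gives, for $s>0$,
\[
M(s):=\int_0^\infty2x\tanh(x/2)\,e^{-sx^2}dx=\sqrt\pi\,s^{-3/2}\mu\big(1/(2s)\big).
\]
Suppose the lemma fails. Then $\mu$ and all its derivatives generate a field of finite transcendence degree over $\mathbb C$, and hence so do $M$ and its derivatives. So for some $d$ there is a nonzero complex polynomial $Q$ with $Q(\mathbf M)=0$, where $\mathbf M=(M,\dots,M^{(d)})$. Choose $Q$ of least total degree.

Rotating the path of integration continues $M$ to $|\arg s|<3\pi/2$ on the Riemann surface of the logarithm. The path $\arg x=-\frac13\arg s$ shows that $\mathbf M$ is bounded on $\{|s|\ge1,\ |\arg s|\le5\pi/4\}$. For $s<0$, let $M_\pm(s)$ be the values at $\arg s=\pm\pi$. The integrand is even, so $M_++M_-$ is its integral around the sector $\pi/3\le\arg x\le2\pi/3$. The residues at $x=i\pi k$ give
\[
M_+(s)+M_-(s)=-8\pi^2\sum_{k=1,3,5,\dots}k\,q^{k^2},\qquad q=e^{\pi^2s}.
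\]
Thus $\mathbf M_-=-\mathbf M_+-\mathbf J(q)$, where
\[
\mathbf J(q)=\sum_{k=1,3,5,\dots}q^{k^2}\mathbf v_k,\qquad \mathbf v_k=8\pi^2k\,\big(1,\pi^2k^2,\dots,(\pi^2k^2)^d\big).
\]
Expand $Q(-\mathbf Y-\mathbf J(q))=\sum_{j\ge0}Q_j(\mathbf Y)q^j$. The series converges locally uniformly in $\mathbf Y$ and $|q|<1$. Since $Q(\mathbf M_-)=0$, we have $\sum_jQ_j(\mathbf M_+(s))q^j=0$ for $s<0$.

We claim that every $Q_j(\mathbf M)$ vanishes identically. If not, let $R$ be the first that does not. Then $R(s)=O(e^{-\pi^2|s|})$ on $\arg s=\pi$. The function $r(\zeta)=R(\zeta^{5/2})$ is bounded on $\operatorname{Re}\zeta\ge1$, and it decays faster than any exponential along $\arg\zeta=2\pi/5$. This ray splits the half-plane into two sectors of opening less than $\pi$. For each $K>0$, the Phragm\'en--Lindel\"of principle shows that $r(\zeta)e^{K\zeta}$ is bounded in both sectors. It is therefore bounded by its supremum on $\operatorname{Re}\zeta=1$, so
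\[
|r(\zeta)|\le e^{-K(\operatorname{Re}\zeta-1)}\sup|r| .
\]
Letting $K\to\infty$ gives $r=0$, which proves the claim.

For $j\ge1$ the degree of $Q_j$ is less than that of $Q$, so $Q_j=0$. Hence $Q(\mathbf Y-\mathbf J(q))=Q(\mathbf Y)$ identically. Differentiating in $q$ and shifting $\mathbf Y$ gives $\nabla Q(\mathbf Y)\cdot\mathbf J'(q)=0$, so $\nabla Q\cdot\mathbf v_k=0$ for all $k$. The $\mathbf v_k$ span $\mathbb C^{d+1}$, by the Vandermonde determinant. Thus $Q$ is a nonzero constant, contradicting $Q(\mathbf M)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has four steps.
\begin{enumerate}
\item We represent an estimate, averaged over its center, by a fixed point that depends on scalar data called a state.
\item We show by analytic continuation that a connected family of these fixed points lies in $\cS$. This proves (a).
\item We show that for $\delta<\delta_\star$ this family comes arbitrarily close to the state of any loss. This proves (b).
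\item For $\delta\ge\delta_\star$ we construct a subspace that contains all RLR limits, but not $w_\phi$ unless $\phi$ is linear-odd. This proves (c).
\end{enumerate}

\subsection{Representing estimates by states}
Given $\alpha\in\R$, $\sigma>0$ and $u:\{0,1\}\times\R\to\R$, write
\[
\omega=\alpha z+\sigma Z,\qquad\|u\|^2=\E\,u(y,\omega)^2,\qquad L(u)=\E\big[(y-\rho'(z))\,u(y,\omega)\big].
\]
A prime on $u$ denotes the derivative in its second argument. We call $(\alpha,\sigma,u)$ a \emph{state} if
\begin{equation}\label{eq:state}
\alpha=\delta L(u)\qquad\text{and}\qquad\delta\|u\|^2<\sigma^2 .
\end{equation}
Apply Lemma~\ref{lem:wick} with $u_d=(P_\sigma u)^{(d)}(y,\alpha z)$. These are the coefficients of the Hermite expansion of $u(y,\omega)$ in $\sigma Z$. So $N=\|u\|$, and $U(e)=u(y,\alpha z+He)$ for real $e$ with $\|e\|=\sigma$. To each state we attach the element
\[
W=\alpha\beta+e\in\cH,\qquad\text{where } e=\sqrt\delta\,GU(e).
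\]

We say that states converge if $\alpha$ and $\sigma$ converge and the random variables $u(y,\omega)$ converge in $L^2$. In that case the maps $e\mapsto U(\sigma e)$ converge uniformly on the unit ball. By weak continuity of $U$ and uniqueness of the fixed point, \emph{$W$ is a weakly continuous function of the state}.

The next lemma extends the three equations for $\ell_2^2$-RLR in~\cite{SAH} to general losses and centers. Existence is obtained from a convex problem in $L^2$, in the manner of~\cite{BK}.

\begin{lem}\label{lem:system}
Let $\phi$ be a loss, $\lambda>0$ and $b\ge0$. Let $w_m$ minimize~\eqref{eq:limitproblem} with $\tilde f(t)=t^2/2$. For unknowns $\alpha\in\R$ and $\sigma,\gamma>0$, put $u(y,t)=\Prox_{\gamma\phi_y}(t)-t$ and $r=\lambda\gamma\delta b$, and consider the system
\begin{equation}\label{eq:system}
\alpha=\delta L(u),\qquad\sigma^2=\delta\|u\|^2+r^2,\qquad\E\,u'(y,\omega)=\lambda\gamma-1/\delta .
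\end{equation}
Every solution satisfies
\begin{equation}\label{eq:structure}
w_m=\alpha\beta+r\xi_m+\sqrt\delta\,G\,u(y,Hw_m),\qquad\|w_m-\alpha\beta\|=\sigma .
\end{equation}
If $b>0$, there is exactly one solution, $(\alpha,\sigma,u)$ is a state, and $w_m\to W$ weakly as $m\to\infty$.
\end{lem}
\begin{proof}
For Lipschitz $u$, averaging over $y$ and applying Stein's lemma gives
\begin{equation}\label{eq:stein}
\E[Zu]=\sigma\E u',\qquad\E[zu]=\kappa^2\big(L(u)+\alpha\E u'\big).
\end{equation}

\emph{Identification.} Take a solution of~\eqref{eq:system}. The map $e\mapsto r\xi_m+\sqrt\delta\,GU(e)$ preserves the real sphere of radius $\sigma$ in $\beta^\perp$. By~\eqref{eq:kernel} and the inequality $1-t^d\le d(1-t)$ on $[-1,1]$, its squared Lipschitz constant there is at most $\delta\E(u')^2$. Since $-1\le u'\le0$, this is at most $-\delta\E u'=1-\lambda\gamma\delta<1$. Let $e$ be the fixed point, and put $w=\alpha\beta+e$ and $v=u(y,Hw)$.

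We have $G^*w=\sqrt\delta v$, so $Tw=Hw+v=\Prox_{\gamma\phi_y}(Hw)$. Hence $-v/\gamma\in\partial\phi_y(Tw)$. By (F2) and~\eqref{eq:stein}, $H^*v=L(u)\beta+(\E u')w$. Therefore
\[
T^*v=\tfrac1\delta\big(\alpha\beta+\sqrt\delta\,Gv\big)+\big(\lambda\gamma-\tfrac1\delta\big)w=\lambda\gamma\,(w-b\xi_m).
\]
These are the optimality conditions for~\eqref{eq:limitproblem}. So $w=w_m$, which proves~\eqref{eq:structure}.

Now let $b>0$. The numbers $\alpha$, $\sigma$ and $r=\langle w_m,\xi_m\rangle$ are determined by $w_m$, so the solution is unique. It defines a state because $r>0$. Since $\xi_m\to0$ weakly, every weak limit point of $w_m-\alpha\beta$ solves $e=\sqrt\delta\,GU(e)$. Hence $w_m\to W$ weakly.

\emph{Existence.} Minimize
\[
\E\,\phi_y(\alpha z+\sigma Z+v)+\frac\lambda2(\kappa^2\alpha^2+\sigma^2)-\lambda b\sqrt{\sigma^2-\delta\|v\|^2}
\]
over $\alpha\in\R$ and the cone $\sqrt\delta\|v\|\le\sigma$, where $v$ is a square-integrable function of $(y,z,Z)$. The objective is convex, continuous and coercive, so it has a minimizer. The minimizer is interior. Indeed, at a boundary point with $\sigma>0$, increasing $\sigma$ by $\epsilon$ lowers the objective by order $\sqrt\epsilon$. At $\sigma=0$ the derivative in $\sigma$ is $-\lambda b$, because $\phi_y$ is almost surely differentiable at $\alpha z$.

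Let $r>0$ be the square root at the minimizer, and put $\gamma=r/(\lambda\delta b)$. The optimality conditions are
\[
-v/\gamma\in\partial\phi_y(\omega+v),\qquad\E[zv]=\lambda\gamma\kappa^2\alpha,\qquad\E[Zv]=(\lambda\gamma-1/\delta)\sigma .
\]
The first says that $v=u(y,\omega)$. The other two, with~\eqref{eq:stein}, give~\eqref{eq:system}.
\end{proof}

We call this the state of $(\phi,\lambda,b)$. The elements $w_m$ and $w_\phi$ are the images of $b\xi_m$ and $0$ under the same proximal map on $\cH$. So $\|w_m-w_\phi\|\le b$, and in the weak limit
\begin{equation}\label{eq:smallb}
\|W-w_\phi\|\le b .
\end{equation}

A state is \emph{factored}, with shift $c>0$, if
\begin{equation}\label{eq:factored}
u(y,t)=c\ty-S(t+c\ty)\qquad\text{for an odd function }S .
\end{equation}
It is \emph{linear} if $S=0$. With $\theta=\E\rho''(z)$, the linear states are $(\delta\theta c,\sigma,c\ty)$ with $\sigma^2>\delta c^2/4$. They form a path-connected set. A factored state is \emph{accessible} if it is joined to one with $S=0$ by a continuous path of factored states along which the shift is also continuous.

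\begin{lem}\label{lem:path}
For $b>0$, the state of $(\phi,\lambda,b)$ is joined to a linear state by a path of states $(\alpha_\tau,\sigma_\tau,u_\tau)$, $0\le\tau\le1$. Along it, $u_\tau(y,t)$ is continuous in $(\tau,t)$ and
\begin{equation}\label{eq:sym}
u_\tau(0,t)=-u_\tau(1,-t),\qquad|u_\tau(y,t)|\le C(1+|t|).
\end{equation}
If $\phi$ is linear-odd, its state is accessible.
\end{lem}
\begin{proof}
Use the states of the losses $\tau\phi(t)-(1-\tau)t/2$. By strong convexity $w_1$ is continuous in $\tau$, and by~\eqref{eq:structure} so are $\alpha,\sigma,\gamma$. The stated properties of $u_\tau$ follow from those of proximal maps. A linear-odd loss has the form $\phi_e(t)-at/2$, with $\phi_e$ even and convex and $a>0$. Then
\[
\Prox_{\gamma\phi_y}(t)=\Prox_{\gamma\phi_e}(t+a\gamma\ty).
\]
This is~\eqref{eq:factored} with $c=a\gamma$ and $S=\mathrm{id}-\Prox_{\gamma\phi_e}$. At $\tau=0$ we have $S=0$.
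\end{proof}

We shall use two operations on functions of the form~\eqref{eq:factored}.

\emph{Scaling.} Replacing $(\alpha,\sigma,c,S)$ by $(a\alpha,a\sigma,ac,aS(\cdot/a))$ with $a>0$ preserves states and multiplies $W$ by $a$.

\emph{Correction.} Adding $at$ to $S(t)$ changes $L(u)$ by $-ac\theta$. So exactly one value of $a$ enforces the equality in~\eqref{eq:state}, and it changes $u$ in norm by
\begin{equation}\label{eq:correction}
|L(u)-\alpha/\delta|\cdot\frac{\|\omega+c\ty\|}{c\,\theta}.
\end{equation}

\subsection{Continuing analytically from the linear loss}
\begin{lem}\label{lem:key}
If a factored state is accessible, then $W\in\cS$.
\end{lem}
\begin{proof}
Fix $F\in\cH$ orthogonal to $\cS$. We must show that $\langle W,F\rangle=0$. By scaling, we may assume that $c=1$ along the whole path. The path then starts at $\alpha=\alpha_0:=\delta\theta$.

\emph{A holomorphic function near $S=0$.} Let $\mathcal E$ be the Banach space of odd entire functions with finite norm $\|\Psi\|_{\mathcal E}=\sup_{t\in\mathbb C}|\Psi(t)|e^{-\eta|t|^2}$. Let $\zeta$ be an independent circular complex Gaussian with $\E|\zeta|^2=1$. We fix $\eta>0$ so small that, for all complex $\alpha$ with $|\alpha|\le2\alpha_0$,
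\[
\sum_{d\ge0}\frac{\delta^d}{d!}\E\big|\Psi^{(d)}(\alpha z+\ty)\big|^2=\E\big|\Psi(\alpha z+\ty+\sqrt\delta\zeta)\big|^2\le C^2\|\Psi\|_{\mathcal E}^2 .
\]
By the implicit function theorem, for $\Psi$ near $0$ the equation
\[
\alpha=\alpha_0-\delta\,\E\big[(y-\rho'(z))\Psi(\alpha z+\ty)\big]
\]
has a unique solution $\alpha(\Psi)$ near $\alpha_0$, and this solution is holomorphic. Apply Lemma~\ref{lem:wick} with radius $\sqrt\delta$ and
\[
u_d=\ty\,\mathbf 1_{\{d=0\}}-\Psi^{(d)}\big(\alpha(\Psi)z+\ty\big).
\]
Here $N\le\frac12+C\|\Psi\|_{\mathcal E}<1$. We obtain a fixed point $e(\Psi)$ and a holomorphic function
\[
\mathcal F(\Psi)=\big\langle\alpha(\Psi)\beta+e(\Psi),F\big\rangle
\]
on a neighborhood of $0$ in $\mathcal E$.

Suppose a factored state with $c=1$ has $\Psi=P_\sigma S$ in this neighborhood and $\alpha=\alpha(\Psi)$. Its fixed-point map is given by the same series, on a concentric ball. The two fixed points coincide, by uniqueness in the larger ball. Hence $\langle W,F\rangle=\mathcal F(\Psi)$.

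\emph{Zeros supplied by logistic regression.} For the logistic loss, $\phi_e(t)=\log(2\cosh(t/2))$ and $a=1$. Put $\psi_\gamma=(\mathrm{id}-\Prox_{\gamma\phi_e})/\gamma=\phi_e'\circ\Prox_{\gamma\phi_e}$. This function is odd, with $|\psi_\gamma|\le\frac12$ and $0\le\psi_\gamma'\le\frac14$. It tends uniformly to $\rho'-\frac12$ as $\gamma\to0$.

Fix $s\ge1$ and define $\Psi_\gamma(t)=(P_s\psi_\gamma)(\gamma t)$. The function $P_s\psi_\gamma$ is entire and is bounded by $\frac12e^{|t|^2/2}$. So $t\mapsto(P_s\psi_\gamma)(vt)$ has norm at most $\frac12$ in $\mathcal E$ for all complex $v$ with $|v|\le\sqrt{2\eta}$. Cauchy's estimates in $v$ give, for every odd $k$,
\begin{equation}\label{eq:taylor}
\Psi_\gamma(t)=\sum_{j=1,3,\dots,k}\gamma^jm_j(\gamma)\frac{t^j}{j!}+O(\gamma^{k+1})\quad\text{in }\mathcal E,\qquad m_j(\gamma)=(P_s\psi_\gamma)^{(j)}(0).
\end{equation}
In particular $\Psi_\gamma\to0$ in $\mathcal E$. By the heat equation, as $\gamma\to0$,
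\begin{equation}\label{eq:moments}
m_{2i+1}(\gamma)\longrightarrow\E\rho^{(2i+2)}(sZ)=2^i\mu^{(i)}(s^2).
\end{equation}

For small $\gamma$, substitute $(\gamma\alpha(\Psi_\gamma),s,\gamma)$ for the unknowns in~\eqref{eq:system}, with the logistic loss. Here $u(y,t)=\gamma\ty-\gamma\psi_\gamma(t+\gamma\ty)$. The first equation holds by the definition of $\alpha(\Psi_\gamma)$. Since $|u'|\le\gamma/4$, the third holds for some $\lambda>0$. Since $|u|\le\gamma$, the second then holds for some $b>0$. By Lemma~\ref{lem:system}, the corresponding $W$ is a weak limit of $\ell_2^2$-RLR limits, so it lies in $\cS$. Scaling this state by $1/\gamma$ gives $c=1$ and $P_\sigma S=\Psi_\gamma$. Therefore
\begin{equation}\label{eq:zeros}
\mathcal F(\Psi_\gamma)=0\qquad\text{for each }s\ge1\text{ and all sufficiently small }\gamma>0 .
\end{equation}

\emph{Vanishing on polynomials.} For odd $k$, expand $\mathcal F(\sum_{j=1,3,\dots,k}a_jt^j/j!)$ as a power series in $a_1,a_3,\dots,a_k$. These series are consistent as $k$ grows. Suppose one of them is nonzero. Give $a_j$ the weight $j$, and let $D$ be the least weight of a monomial that occurs in any of them. The terms of weight $D$ form a nonzero polynomial $Q$ in the variables $a_j$ with $j\le D$. Take an odd $k\ge D$. Since $\mathcal F$ is Lipschitz near $0$, equations \eqref{eq:taylor}--\eqref{eq:zeros} give
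\[
0=\lim_{\gamma\to0}\gamma^{-D}\mathcal F(\Psi_\gamma)=Q\big(\mu(s^2),2\mu'(s^2),4\mu''(s^2),\dots\big)\qquad\text{for all }s\ge1 .
\]
This contradicts Lemma~\ref{lem:trans}. So, for each $k$, $\mathcal F$ vanishes on the odd polynomials of degree at most $k$ that are close enough to $0$.

\emph{Continuation.} Let $\mathcal D_k$ be the set of factored states with $c=1$ in which $S$ is an odd polynomial of degree at most $k$. The equality in~\eqref{eq:state} determines the linear coefficient of $S$ as a polynomial in $\alpha$, $\sigma$ and the other coefficients. In these coordinates $\mathcal D_k$ is an open subset of a Euclidean space. The strict inequality in Lemma~\ref{lem:wick} survives small complex changes of the coordinates, so $\langle W,F\rangle$ is real-analytic on $\mathcal D_k$. Near a linear state, $P_\sigma S$ is a small odd polynomial and $\alpha$ is close to $\alpha_0$, so $\langle W,F\rangle=0$ there. It follows that $\langle W,F\rangle=0$ on the whole component of $\mathcal D_k$ that contains the linear states.

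Finally, let $(\alpha_\tau,\sigma_\tau,S_\tau)$, $0\le\tau\le1$, be the given path, with $S_0=0$, and fix $\epsilon>0$. The law of $\omega_\tau+\ty$ is symmetric and has Gaussian tails. So $S_\tau$ is within $\epsilon$ of an odd polynomial in $L^2$ of this law. By continuity, the same polynomial works for nearby $\tau$. A finite partition of unity gives a continuous path of odd polynomials of bounded degree that starts at $0$ and stays within $\epsilon$ of $S_\tau$. Apply the correction~\eqref{eq:correction}, which costs $O(\epsilon)$. For small $\epsilon$ the strict inequality in~\eqref{eq:state} holds along the new path, by compactness. The new path thus lies in some $\mathcal D_k$, and $\langle W,F\rangle=0$ at its endpoint. Let $\epsilon\to0$ and use the weak continuity of $W$.
\end{proof}

If $\phi$ is linear-odd, Lemmas~\ref{lem:path} and~\ref{lem:key} show that the state of $(\phi,\lambda,b)$ has $W\in\cS$ for every $b>0$. By~\eqref{eq:smallb}, $w_\phi\in\cS$. This proves (a).

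\subsection{Reaching every loss below the threshold}\label{sec:below}
\emph{Two special functions.} Take $\alpha=1$ and $c=\sigma^2$, so that $\omega+c\ty$ is the variable $\nu$ of Section~\ref{sec:thr}. Define
\[
u^0=\sigma^2\big(y-\rho'(\nu)\big),\qquad u^1=\sigma^2\,\E[y-\rho'(z)\mid\nu,y].
\]
Since $y$ and $z$ are independent given $\nu$, both have the form~\eqref{eq:factored}, with
\[
S^0(\nu)=\sigma^2\big(\rho'(\nu)-\tfrac12\big),\qquad S^1(\nu)=\sigma^2\,\E\big[\rho'(z)-\tfrac12\mid\nu\big].
\]
Put $B(\sigma)=\|u^1\|^2/\sigma^2$, so that $L(u^1)=B$. The variable $u^0$ is orthogonal to every function of $(z,\nu)$, including $u^1-u^0$. Hence $L(u^0)=\|u^0\|^2/\sigma^2=A$, and the mixture $u=(1-h)u^0+hu^1$ satisfies
\begin{equation}\label{eq:mix}
L(u)=A+h(B-A),\qquad\|u\|^2=\sigma^2\big(A+h^2(B-A)\big).
\end{equation}
The function $B$ is continuous. From $\E[2\ty u^1]=2\theta\sigma^2$ and $|u^1|\le\sigma^2$ we get $4\theta^2\sigma^2\le B\le\sigma^2$. So the equation $\delta B(\sigma)=1$ has a largest root $\sigma_0>0$.

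Let $V=(\kappa^{-2}+\sigma^{-2})^{-1}$. By~\eqref{eq:density}, the density of $z$ given $\nu$ is proportional to $e^{-z^2/(2V)+\nu z/\sigma^2}\sech(z/2)$. Integration by parts gives
\[
S^1(\nu)=\nu-\frac{\sigma^2}V\E[z\mid\nu],\qquad(S^1)'(\nu)=1-\frac{\Var(z\mid\nu)}V .
\]
The negative logarithm of this density has second derivative between $1/V$ and $1/V+1/4$. The Brascamp--Lieb and Cram\'er--Rao inequalities therefore give $(1/V+1/4)^{-1}\le\Var(z\mid\nu)\le V$. Also $u^1=\frac{\sigma^2}V(\E[z\mid\omega,y]-\E[z\mid\omega])$ and $\Var(z\mid\omega)=V$. Consequently
\begin{equation}\label{eq:S1}
0\le(S^1)'\le\frac V{4+V},\qquad\E(S^1)'(\nu)=\frac V{\sigma^2}B(\sigma)<B(\sigma).
\end{equation}

\emph{A path on which the shift tends to infinity.} Now assume $\delta<\delta_\star$. Then $A<1/\delta<B$ for all $\sigma>\sigma_0$. Choose $h=(1/\delta-A)/(B-A)\in(0,1)$. By~\eqref{eq:mix}, $\delta L(u)=1$ and $\delta\|u\|^2<\sigma^2$. This defines a continuous path of factored states indexed by $\sigma\in(\sigma_0,\infty)$.

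These states are accessible. Indeed, $h\to1$ as $\sigma\downarrow\sigma_0$. So by~\eqref{eq:S1}, for $\sigma$ close to $\sigma_0$ the function $S=(1-h)S^0+hS^1$ satisfies
\begin{equation}\label{eq:convexS}
S'\ge0,\qquad\sup S'<1,\qquad\delta\,\E S'(\nu)<1 .
\end{equation}
Define an even convex function by $\phi_e'=(\mathrm{id}-S)^{-1}-\mathrm{id}$. Its derivative is Lipschitz, and $\Prox_{\phi_e}=\mathrm{id}-S$. For the linear-odd loss $\phi_e(t)-\sigma^2t/2$, the triple $(1,\sigma,1)$ solves~\eqref{eq:system} with $\lambda=1/\delta-\E S'>0$ and some $b>0$. By Lemma~\ref{lem:path} this state is accessible, and hence so is the whole path.

\emph{Imitating a state with a large shift.} Let $(\alpha,\sigma,u)$ be any state with $u$ continuous and satisfying~\eqref{eq:sym}. For $c>0$, let $S$ be the odd function with
\[
S(t)=c/2-u(1,t-c/2)\qquad(t>0).
\]
Then $c\ty-S(\omega+c\ty)$ equals $u(y,\omega)$ when $|\omega|<c/2$. Elsewhere the two differ by at most $C'(1+|\omega|)$, where $C'$ depends only on the constant in~\eqref{eq:sym}. Apply the correction~\eqref{eq:correction} and call the result $u^{[c]}$. Whenever $c\ge\|\omega\|$,
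\begin{equation}\label{eq:lift}
\|u^{[c]}-u\|^2\le C''\,\E\big[(1+\omega^2)\mathbf 1_{\{|\omega|\ge c/2\}}\big],
\end{equation}
with $C''$ depending only on $C'$ and $\theta$. So $(\alpha,\sigma,u^{[c]})$ is a factored state once the right side is small enough. By dominated convergence, it varies continuously with $c$ and along the paths of Lemma~\ref{lem:path}.

First apply this to the linear state $(1,\sigma,u)$ with $u=\ty/(\delta\theta)$. Since $\omega\sim\mathcal N(0,\kappa^2+\sigma^2)$, the bound~\eqref{eq:lift} tends to $0$ as $\sigma\to\infty$, uniformly over $c\ge\sigma^2$. Fix $\sigma>\sigma_0$ so large that $(1,\sigma,u)$ and all $(1,\sigma,u^{[c]})$ with $c\ge\sigma^2$ are states. For fixed $(\alpha,\sigma,c)$, the factored states form a convex set. So at $c=\sigma^2$ a segment joins $(1,\sigma,u^{[c]})$ to the accessible state constructed above. Increasing $c$, we see that $(1,\sigma,u^{[c]})$ is accessible for every $c\ge\sigma^2$.

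Now let $\phi$ be any loss and let $b>0$. By Lemma~\ref{lem:path} and the connectedness of the linear states, a compact path of states satisfying~\eqref{eq:sym} joins $(1,\sigma,u)$ to the state of $(\phi,\lambda,b)$. For all large $c$, replacing each $u_\tau$ by $u_\tau^{[c]}$ gives a path of factored states, by~\eqref{eq:lift}. Its endpoint is accessible, so its $W$ lies in $\cS$ by Lemma~\ref{lem:key}. Letting $c\to\infty$ and using weak continuity, we find that the state of $(\phi,\lambda,b)$ has $W\in\cS$. Letting $b\to0$ in~\eqref{eq:smallb} proves (b).

\subsection{Excluding other losses above the threshold}\label{sec:converse}
Assume $\delta\ge\delta_\star$, and choose $\sigma_1$ with $\delta A(\sigma_1)\ge1$.

\emph{An increasing sequence of subspaces.} Start from $\cH_0=\R\beta$ and $\chi_0=0$. Suppose we are given a closed subspace $\cH_k\ni\beta$ and an element $\chi_k\in\cH_k\cap\beta^\perp$. Let $\cK_k$ consist of the square-integrable functions of the variables
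\[
Hw+\langle w,\chi_k\rangle\ty,\qquad w\in\cH_k .
\]
These variables amount to $z$, $H\chi_k+\|\chi_k\|^2\ty$, and Gaussians independent of $(z,y,H\chi_k)$. So the component $r_k$ of $\ty$ orthogonal to $\cK_k$ has $\|r_k\|^2=\mmse(\|\chi_k\|)>0$. Let $\cH_{k+1}$ consist of the square-integrable functions of $\beta$, $(\xi_m)$ and $G(\cK_k+\R\ty)$, and put
\[
\chi_{k+1}=\frac{Gr_k}{\sqrt\delta\,\|r_k\|^2},\qquad\text{so that}\qquad\|\chi_{k+1}\|^2=\frac1{\delta\mmse(\|\chi_k\|)} .
\]
Since $\mmse$ is nonincreasing, induction gives $\|\chi_k\|\le\sigma_1$ for all $k$.

For $w\in\cH_{k+1}$, (F1) gives $G^*w\in\cK_k+\R\ty$. Pairing with $r_k$ identifies the coefficient of $\ty$:
\begin{equation}\label{eq:coef}
\delta^{-1/2}G^*w-\langle w,\chi_{k+1}\rangle\ty\in\cK_k .
\end{equation}
This also holds for $k=-1$, with $\cK_{-1}=\{0\}$. Suppose $\cK_{k-1}\subset\cK_k$. Then $\cH_k\subset\cH_{k+1}$. Comparing~\eqref{eq:coef} for $k-1$ and $k$, and using $\ty\notin\cK_k$, shows that $\chi_k$ is the projection of $\chi_{k+1}$ onto $\cH_k$. Hence $\cK_k\subset\cK_{k+1}$. So both sequences of spaces increase. The $\chi_k$ are bounded and have orthogonal increments, so they converge to some $\chi\perp\beta$. From~\eqref{eq:coef} and (F2),
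\begin{equation}\label{eq:invariant}
T\cH_k\subset\cK_k,\qquad T^*(\cK_k+\R\ty)\subset\cH_{k+1}.
\end{equation}

Let $\cH_\infty$ be the closure of $\bigcup_k\cH_k$. It is the $L^2$ space of a $\sigma$-field, so it is closed under Lipschitz functions. Let $\mathcal G$ be the $\sigma$-field generated by all $Hw+\langle w,\chi\rangle\ty$ with $w\in\cH$. Every $\cK_k$ is contained in $L^2(\mathcal G)$, and by Section~\ref{sec:thr},
\begin{equation}\label{eq:uncertain}
\mathbb P(y=1\mid\mathcal G)=\rho'\big(z+H\chi+\|\chi\|^2\ty\big)\in(0,1)\quad\text{almost surely.}
\end{equation}

\emph{All RLR limits lie in $\cH_\infty$.} The gradient of the logistic term in~\eqref{eq:limitproblem} is $T^*(\rho'(Tw)-\frac12-\ty)$. By~\eqref{eq:invariant}, the proximal gradient iterates started at $0$ stay in $\bigcup_k\cH_k$. This settles the case of strongly convex $\tilde f$.

For general $\tilde f$ we use $\delta>\delta_{\rm ML}\ge2$, which was shown directly in the proof of Corollary~\ref{cor:mle}. The following statements hold with high probability, with dimension-free constants. The maximum likelihood estimate exists and has bounded normalized norm~\cite[Theorem 2]{SC}. For a small fixed $\eta>0$, every submatrix of $\mathbf X$ with at least $(1-\eta)n$ rows has least singular value bounded below, by the Gaussian tail bound and a union bound. On any fixed ball, all but $\eta n$ of the numbers $|\mathbf x_i^T\bb|$ are bounded, by Markov's inequality. So the logistic term is strongly convex on that ball. By convexity it then grows at least linearly away from the maximum likelihood estimate.

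Comparison with the point $b\bm\xi^{(m)}$ now shows that the estimates with regularizers $\tilde f(t)+\epsilon t^2$, $0\le\epsilon\le1$, exist and lie in one fixed ball. By strong convexity on that ball, they are unique and Lipschitz in $\epsilon$. Letting $\epsilon\to0$, the estimate with regularizer $\tilde f$ also converges as in Corollary~\ref{cor:limit}, and its limit lies in $\cH_\infty$.

\emph{If $w_\phi\in\cH_\infty$, then $\phi$ is linear-odd.} Let $b\to0$ in~\eqref{eq:structure} with $m=1$. We have $w_1\to w_\phi$, and $\gamma\le1/(\lambda\delta)$ by~\eqref{eq:system}. Along a subsequence we obtain $\gamma\ge0$ and $\alpha$ with
\[
w_\phi=\alpha\beta+\sqrt\delta\,Gv,\qquad v=\Prox_{\gamma\phi_y}(Hw_\phi)-Hw_\phi,\qquad\alpha=\delta\,\E[(y-\rho'(z))v].
\]
The objective defining $w_\phi$ has derivative $2\phi'(0)\theta\kappa^2<0$ at $0$ in the direction $\beta$, so $w_\phi\ne0$. Hence $v\ne0$ and $\gamma>0$. Given $y$, the variable $Hw_\phi$ therefore has a positive density. The proximal map is continuous and onto, so $Tw_\phi=\Prox_{\gamma\phi_y}(Hw_\phi)$ has support $\R$.

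Suppose $w_\phi\in\cH_\infty$. By~\eqref{eq:invariant} and~\eqref{eq:coef}, $Tw_\phi$ is $\mathcal G$-measurable, and $v/\gamma=a\ty-q$ for a constant $a$ and a $\mathcal G$-measurable $q$. Since $-v/\gamma\in\partial\phi_y(Tw_\phi)$, the variable $q$ is a subgradient at $Tw_\phi$ of
\[
\phi(t)+at/2\quad\text{when }y=1,\qquad\text{and of}\qquad\phi(-t)-at/2\quad\text{when }y=0 .
\]
The event that the first subgradient relation fails belongs to $\mathcal G$ and forces $y=0$. By~\eqref{eq:uncertain} it has probability zero. The same holds for the second relation. So these two convex functions share a subgradient on a dense subset of $\R$. Their derivatives then agree almost everywhere, and their values agree at $0$. Thus $\phi(t)-\phi(-t)=-at$.

If $\phi$ is not linear-odd, $w_\phi$ therefore has positive distance from $\cH_\infty$. Every Lipschitz function of $\beta$ and finitely many RLR limits lies in $\cH_\infty$. Part (c) follows with $\epsilon_0=\frac12\operatorname{dist}(w_\phi,\cH_\infty)^2$. This completes the proof of Theorem~\ref{thm:main}.

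\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}
We use $u^1,S^1,B,V$ and $\sigma_0$ from the beginning of Appendix~\ref{sec:below}, which made no assumption on $\delta$. Write $V_0$ for the value of $V$ at $\sigma_0$.

We first show that $\sigma_0$ is the only root of $\delta B=1$. Let $\Sigma=\Var(z\mid\omega,y)$, so that $\Sigma\le V$. By~\eqref{eq:S1},
\[
B=(1+\sigma^2/\kappa^2)\,(1-\E\Sigma/V).
\]
With $\tau=\sigma^{-2}$, the derivative formula for the minimum mean-squared error~\cite{GWSV}, applied given $y$, reads $\frac d{d\tau}\E\Sigma=-\E\Sigma^2$. Hence $\frac d{d\tau}(\E\Sigma/V)=\E\Sigma-\E\Sigma^2/V\ge0$. So the second factor of $B$ is positive and nondecreasing in $\sigma$, and $B$ is strictly increasing.

Next we use the theorem of Barbier et al.~\cite[Theorems 1 and 2; see also equations (8) and (10)]{BKMMZ}. The optimizers of their replica-symmetric formula solve the state evolution equations. When the optimizer $q$ is unique, the normalized mean-squared error of the posterior mean converges to $\kappa^2-q$. For a Gaussian prior and logistic labels, the equations are
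\[
\kappa^2-q=\frac1{\kappa^{-2}+\tau},\qquad\tau=\delta\,\E\Big[\E\big[y-\rho'(z)\mid y,\ z+\tau^{-1/2}Z\big]^2\Big].
\]
The second equation is $\delta B(\tau^{-1/2})=1$. So the solution is unique, and the Bayes error converges to $V_0$.

At $\sigma=\sigma_0$, the function $S^1$ satisfies~\eqref{eq:convexS}, by~\eqref{eq:S1}. The construction following~\eqref{eq:convexS} gives a linear-odd loss $\phi$ and a number $\lambda>0$. Since $\delta L(u^1)=1$ and $\delta\|u^1\|^2=\sigma_0^2$, the triple $(1,\sigma_0,1)$ solves~\eqref{eq:system} with $b=0$. By~\eqref{eq:structure}, $w_\phi=\beta+e$ with $e\perp\beta$ and $\|e\|=\sigma_0$. Therefore the normalized squared error of
\[
\bar\bb=\frac{\kappa^2}{\kappa^2+\sigma_0^2}\,\hat\bb_\phi
\]
converges in probability to $V_0$.

Project $\bar\bb$ onto the ball of normalized radius $2\kappa$. With high probability this changes nothing, and by uniform integrability the expected error of the projected estimate tends to $V_0$. The expected error of any estimate equals the Bayes error plus its expected squared distance from the posterior mean. Hence the normalized distance between $\bar\bb$ and the posterior mean tends to zero in probability. By Theorem~\ref{thm:main}(a), $\bar\bb$ is reproducible, and so the posterior mean is reproducible. This completes the proof of Theorem~\ref{thm:bayes}.

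\end{document}
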